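# Binary Hierarchical Maps: Tight Size–Loss Bounds for Dense Routes on a Grid

Claude

*Autonomous unpublished manuscript*

## Abstract

Binary hierarchical maps yield Probabilistic Sentential Decision Diagrams (PSDDs) of polynomial size over the routes of a map, by discarding every route that visits a region twice. We ask whether another tractable circuit could give up less. We consider routes between opposite corners of an $n\times n$ grid, with probability proportional to a product of edge weights from a fixed interval. The answer changes at $1/\mu$, where $\mu$ is the connective constant of the square lattice. For weights above this threshold, which include the uniform distribution over routes, every monotone or structured decomposable circuit of size $S$, with $n\le S\le e^{cn}$, has Rényi-½ divergence $\Omega(n^2/\log S)$ from the route distribution. Binary hierarchical maps attain this bound at size $S^{O(1)}$, so they are optimal among these circuits up to a polynomial. For weights below the threshold, there are polynomial-size PSDDs with vanishing error, whereas a hierarchical map whose leaves have $o(n)$ nodes retains only a vanishing probability.

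## 1 Introduction

Hierarchical maps were introduced by (Choi, Shen, and Darwiche 2017) to scale route distributions to large road networks. The map is recursively divided into regions, and a route may visit each region only once. (Shen et al. 2019) showed that *binary* hierarchical maps induce a tractable class of structured Bayesian networks, whose joint PSDDs have polynomial size when the leaf regions are small enough.

This tractability has a price, since the remaining routes receive probability zero. In the experiments of (Shen et al. 2019), about a third of the training routes were invalid even under a learned hierarchy. One might hope to do better by allowing several visits, mixing many hierarchies, choosing another vtree, or dropping determinism.

In this paper, we determine how much such changes can gain, for routes that cross a grid from corner to corner with product weights. When the weights lie in a fixed interval above $1/\mu\approx0.379$, we show that the best loss at size $S$ is $\Theta(n^2/\log S)$, for $n^{C}\le S\le e^{cn}$, and that binary hierarchical maps attain it. The lower bound covers all monotone decomposable circuits, and all structured ones even with negative or complex parameters. We also show that the threshold is exact. Below it, PSDDs of polynomial size are almost lossless, while hierarchical maps with small leaves are not.

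Lower bounds for decomposable circuits usually examine one balanced partition of the variables at a time, and bound the size needed for exact or constant-error representation (Martens and Medabalimi 2014; Bova et al. 2016; de Colnet and Mengel 2020; Leland and Choi 2025). On our grid, such a partition may have a boundary of only $O(n)$ nodes, which is too short to reveal a loss of order $n^2/\log n$.

The closest result to ours is due to (Le 2026, Theorem 8). For a family of continuous noisy grid models with $d$ coordinates, it gives a KL error of order $d/\log d$ for polynomial-size nonnegative circuits, matched by tiling. We obtain a rate of this form under the hard, global constraint of being a simple path, where independent tiles do not even produce a route, and we locate the weight at which the rate ceases to hold. Our lower bound is on a quantity smaller than both KL divergences, and it forces an exponentially small overlap with the route distribution. On the combinatorial side, we build on (Madras 1995), (Bousquet-Mélou, Guttmann, and Jensen 2005) and (Duminil-Copin, Kozma, and Yadin 2014).

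Section 2 reviews routes, circuits and hierarchical maps. Section 3 gives the lower bound, and Section 4 the matching construction. Section 5 treats weights below the threshold, and Section 6 concludes. Proofs are in the Appendix.

## 2 Routes, Circuits and Hierarchical Maps

A map is a connected undirected graph with positive edge weights $w_e$, a source $s$ and a destination $t\ne s$. All paths are simple. A *route* is a path from $s$ to $t$, which we identify with its set of edges. The weight $w(\rho)$ of a path is the product of its edge weights, and the *route distribution* is $P(\gamma)\propto w(\gamma)$. This is the logit model of route choice with edge costs $-\ln w_e$.

The *grid* has nodes $\{0,\dots,n\}^2$ and $N=2n(n+1)$ edges, with $s=(0,0)$ and $t=(n,n)$. Its weights are arbitrary numbers in a fixed interval $[x_0,x_1]$, where $x_0>0$. Constants in statements about the grid depend only on $x_0$ and $x_1$, and $n$ is assumed to be sufficiently large.

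If $c_j$ counts the $j$-edge paths from the origin of $\mathbb Z^2$, the *connective constant* is $\mu=\lim_j c_j^{1/j}\approx2.638$.

**Definition 1 (Dense and Dilute Weights)** *The weights of the grid are dense if $x_0>1/\mu$, and dilute if $x_1<1/\mu$.*

For example, the uniform distribution over routes has dense weights. We use the following result of (Madras 1995); see also (Bousquet-Mélou, Guttmann, and Jensen 2005, Theorem 1). Let $Z_m(x)$ be the sum of $x^{|\rho|}$ over the paths $\rho$ in $\{0,\dots,m\}^2$ between two fixed opposite corners. For each $x>1/\mu$, there is an $f>0$ such that

$$Z_m(x)\ge e^{fm^2}\quad\text{for all large } m.\tag{1}$$

### Circuits

We have one Boolean variable per edge. A *circuit* has literals as inputs, weighted sum gates and binary product gates. The *scope* of a gate is the set of variables below it, and the scope of the output contains all variables. Our circuits are *smooth* and *decomposable*: the inputs of a sum have equal scopes, and those of a product have disjoint scopes. Size counts gates and wires. Smoothness and binary products can be enforced at polynomial cost, which affects only the constants in our results.

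A circuit is *monotone* if its parameters are nonnegative. It is *structured* if product gates with the same scope split it in the same way, and in this case we allow complex parameters. Sum-product networks are monotone, tree tensor networks and their squares are structured, and PSDDs (Kisa et al. 2014) are both.

**Definition 2 (Loss)** *The loss of a distribution $Q$ over edge sets is*

$$\mathcal L(Q)=-2\ln\sum_\gamma\sqrt{P(\gamma)Q(\gamma)}.$$

This is the Rényi divergence of order ½. By Jensen's inequality, it is at most both $\mathrm{KL}(P\|Q)$ and $\mathrm{KL}(Q\|P)$. Moreover, the total variation distance between $P$ and $Q$ is at least $1-e^{-\mathcal L(Q)/2}$.

For a set $\mathcal A$ of routes, the distribution $P(\cdot\mid\mathcal A)$ has loss $-\ln P(\mathcal A)$. By Cauchy–Schwarz, no distribution on $\mathcal A$ does better. If $\mathcal A$ is the set of models of a normalized SDD (Darwiche 2011), then $P(\cdot\mid\mathcal A)$ has a PSDD on the same circuit. It suffices to weight each input of an or-gate in proportion to its weighted model count.

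### Hierarchical Maps

A *binary hierarchical map*, or *hmap*, recursively splits the nodes of a map into two regions. The regions that are not split are its *leaves*. A route is *valid* if, for each region, the nodes that it visits in that region are consecutive on the route.

Theorem 1 of (Shen et al. 2019) gives a joint PSDD of size $O(rb^2(m+k))$. Here, $r$ is the number of regions, $b$ bounds the number of edges crossing into a region, $k$ bounds the number assigned to a cluster, and $m$ bounds the size of a leaf PSDD. On the grid, this size is $n^{O(1)}m$.

To fix the endpoints, we attach one external edge at $s$ and one at $t$, and take the PSDD that their construction builds for crossing the root region between these edges. Its models are the valid routes. The *loss of the hmap* is the best loss of this PSDD, namely $-\ln P(\text{valid})$.

## 3 A Lower Bound for Dense Routes

Our main result limits every circuit of the two kinds above, however it is learned. The circuit may assign probability to edge sets that are not routes.

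**Theorem 1** *Consider the grid with dense weights. There is a constant $c>0$ such that, for $n\le S\le e^{cn}$, every distribution $Q$ computed by a monotone or a structured circuit of size at most $S$ satisfies*

$$\mathcal L(Q)\ge \frac{c\,n^2}{\ln S}.$$

The obstacle is a parity constraint. Suppose that the edges are divided into two parts. At any node other than $s$ and $t$, the degrees of a route in the two parts must have the same parity. A circuit that treats the parts almost independently can ensure this only by committing to a few parity patterns. We show that no pattern is likely, whatever the shape of the boundary between the parts.

Call a node *central* if its distance from the border of the grid is at least 6.

**Proposition 1** *Consider the grid with dense weights. There is a constant $\alpha>0$ with the following property. Let $(E_1,E_2)$ be any partition of the edges, and let $W$ be the set of central nodes incident with both parts. For an edge set $X$, let $\sigma(X)\in\{0,1\}^W$ list the parities of its degrees on $W$. Then each value of $\sigma(\gamma\cap E_1)$ has probability at most $2e^{-\alpha|W|}$ under $P$.*

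The proof has two ingredients. First, a route that passes near a node can be rewired locally to change the parity there, while remaining a single simple path. Second, with dense weights, a route passes near a large share of any prescribed set of nodes.

To obtain Theorem 1, we write the circuit as a sum of $S^{O(n^2/\ell^2)}$ products over blocks of at most $\ell^2$ edges. The boundary between the blocks has $\Omega(n^2/\ell)$ nodes. When $\ell$ is a large multiple of $\ln S$, the cost of this boundary exceeds what the number of products can recover. Appendices A and B give the details.

## 4 Hierarchical Maps that Meet the Bound

We next show that a fixed hierarchy is enough. Cut the grid into an odd number of rows and columns of leaves, each of side about $\ell$. Order the leaves row by row in alternating directions, and form regions by recursively halving this order. Any route can be made valid by changing it only near the boundaries of the leaves.

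**Theorem 2** *Consider the grid with weights in $[x_0,x_1]$. For every integer $8\le\ell\le n$, there is a binary hmap, independent of the weights, whose joint PSDD has size $n^{O(1)}2^{O(\ell)}$ and whose loss is $O(n^2/\ell)$.*

The proof is in Appendix C. Together, the two theorems show that binary hmaps are optimal up to a polynomial, for each dense weighting separately.

**Corollary 1** *Consider the grid with dense weights. If a monotone or structured circuit of size $S\ge n$ computes a distribution $Q$, then some binary hmap has a joint PSDD of size $S^{O(1)}$ and loss at most $\mathcal L(Q)$.*

To see this, let $\ell=\lceil C\ln S\rceil$ for a large constant $C$. If $\ell\le n$, both theorems apply. Otherwise, use the hmap with a single leaf, which has no loss and has size $2^{O(n)}=S^{O(1)}$ by Appendix C.

With unit weights, we obtain a statement about knowledge compilation. For $n^C\le S\le e^{cn}$, the largest fraction of the routes that an SDD of size $S$ can accept, while accepting nothing else, is $\exp(-\Theta(n^2/\log S))$.

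## 5 Routes Below the Threshold

Dense routes fill the map, whereas drivers usually prefer short routes. We now show that Theorem 1 fails as soon as the weights are dilute. This follows from a construction that needs neither a grid nor planarity.

**Theorem 3** *Consider any map with $V$ nodes and weights at most 1. Let $0<\eta<1$, and suppose that for every node $u$,*

$$\sum_{\rho\text{ starting at }u}w(\rho)^{1-\eta}\le\chi,$$

*where the sum includes the path with no edges. For every $0<\epsilon<1$, there is a set $\mathcal A$ of routes with $P(\mathcal A)\ge1-\epsilon$ such that $P(\cdot\mid\mathcal A)$ has a PSDD of size $(V\chi/\epsilon)^{O(1/\eta)}$.*

The vtree is right-linear, and orders the nodes by the total weight of the paths that reach them from $s$. The theorem asserts that this PSDD exists; we make no claim about the time needed to find it.

On the grid with dilute weights, choose $\eta$ with $x_1^{1-\eta}<1/\mu$. Then $\chi=\sum_jc_jx_1^{(1-\eta)j}$ is a constant, so total variation error $\epsilon$ is attained at size $(n/\epsilon)^{O(1)}$. Hence the threshold in Theorem 1 cannot be lowered.

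The learning algorithm of (Shen et al. 2019) places an upper limit on the size of a leaf. Under such a limit, hmaps cannot match Theorem 3.

**Theorem 4** *Consider the grid with weights in $[x_0,x_1]$. There are constants $c,C>0$ such that every binary hmap whose leaves have at most $\lambda$ nodes has loss at least $cn/\lambda-C$.*

For example, with dilute weights and leaves of $O(\log^2n)$ nodes, every hmap retains probability $\exp(-\Omega(n/\log^2n))$, whereas a polynomial-size PSDD retains probability $1-1/n$. Theorem 4 says nothing about leaves that have many nodes but small PSDDs, such as long, thin strips. The proofs are in Appendices D and E.

## 6 Conclusion

For corner-to-corner routes on a grid with dense weights, we showed that the best loss of a monotone or structured circuit of size $S$ is $\Theta(n^2/\log S)$, for $n^C\le S\le e^{cn}$. Binary hierarchical maps attain it, so relaxing their one-visit assumption saves at most a polynomial in size. For dilute weights, we showed that a different PSDD is almost lossless at polynomial size, while hierarchical maps with small leaves are not. We leave open the critical weight $1/\mu$, and circuits that are neither monotone nor structured.

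## A Proof of Proposition 1

Let $\kappa=\max(x_1,1/x_0)$, so that adding or deleting an edge changes a weight by a factor of at most $\kappa$. Suppose that each route of $\mathcal A$ can be turned into a route of $\mathcal A'$ by changing only edges in a fixed set of $D$ edges. Each resulting route has at most $2^D$ preimages, and hence

$$P(\mathcal A)\le(2\kappa)^DP(\mathcal A').\tag{2}$$

### Rewiring a Box

A *box* is a rectangle of nodes, and its edges are those with both ends in it. Its *ring $j$* is the cycle of nodes at distance $j$ from its boundary. Nodes that are not on ring 0 are *interior*.

An edge of a ring is *flat* if it is not incident with a corner of that ring. Each flat edge of ring $j$ *faces* a parallel edge of ring $j+1$ across a unit square, and each edge of ring $j+1$ is faced exactly once.

Suppose that two facing edges lie on disjoint cycles. To *flip* them is to replace them by the other two sides of their square. This merges the two cycles into one cycle on the same nodes. A flip likewise merges a cycle into a disjoint path.

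A path or cycle *enters* a box if it visits a node of the box that is neither a corner nor adjacent to one.

**Lemma 1** *Let $B$ be a box whose sides have length at least 12, and let $e$ be an edge of its ring 3. Let $F$ be a node-disjoint union of a route and zero or more cycles, all of which enter $B$. Then some route agrees with $F$ outside the edges of $B$, contains $e$, visits every node of ring 3, and visits no node inside ring 3.*

*Proof.* Close the route into a cycle with an imaginary edge $st$. The nodes $s$ and $t$ can lie in $B$ only as corners. We proceed in four steps.

1. Delete from $F$ every edge of $B$ that is not incident with a corner of $B$. Each cycle loses an edge, because it enters $B$. What remains is a union of paths, whose ends are non-corner nodes of ring 0. A node of $B$ can still have degree 2 only if it is a corner or adjacent to one.

2. Going clockwise along each side, join the first end to the second, the third to the fourth, and so on. Call these segments *links*. They are node-disjoint, consist of flat edges, and pass only through unused nodes. If the last end on a side is left over, extend it clockwise until it is within distance 2 of the next corner, and then extend it one step inward. We now have $r\in\{0,2,4\}$ ends on ring 1. Each is at, or one step before, a different corner of that ring.

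3. Add ring 1. For each end $z$, let $z^-$ be the preceding node of the ring. Delete the edge $z^-z$, and extend $z^-$ one step inward, which is possible since $z^-$ is not a corner. The $r$ ends now lie on ring 2, again at or one step before different corners.

4. Join these ends in consecutive pairs by clockwise arcs of ring 2. If $r=0$, add all of ring 2 instead. Finally, add ring 3.

We now have disjoint cycles. Each of them contains a link, contains a node of ring 1, or is one of rings 2 and 3. We merge them by flips, skipping any flip whose two edges already lie on the same cycle.

First, flip one edge of each link with the edge that it faces. That edge is present. Indeed, an edge $z^-z$ deleted in Step 3 is faced by an edge incident with the node from which $z$ was reached, and this node is on no link. Every link is now on a cycle that meets ring 1.

If $r>0$, every node of ring 1 is already on a cycle that contains an arc of ring 2. If $r=0$, flip a remaining flat edge of ring 1 with ring 2. Such an edge exists, because disjoint links never use two consecutive edges of a side.

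Finally, each arc of ring 2 contains all flat edges of some side, of which there are at least six. The same holds for what remains of ring 2 when $r=0$. We can therefore flip each of them with ring 3 at an edge other than $e$. A single cycle remains, and deleting $st$ gives the required route. ∎

### Local Conditions

Fix a constant $R\ge20$. The *window* $B_v$ of a central node $v$ is the box of grid nodes within $\ell_\infty$-distance $R$ of $v$. A *hook at $v$* consists of three sides of a unit square that contains $v$.

A condition on routes is *restrictive at $v$* if it depends only on the edges of $B_v$, and one of the following holds:

- it fails for all routes that avoid $v$;
- it fails for all routes that contain a particular hook at $v$.

**Lemma 2** *There is a $\delta>0$, depending only on $R$ and $\kappa$, with the following property. Consider central nodes with disjoint windows, and a restrictive condition at each. The probability that the route satisfies all of the conditions and enters at least $j$ of the windows is at most $e^{-\delta j}$.*

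*Proof.* We first show that a route entering $B_v$ can be changed on the edges of $B_v$ so that it still enters $B_v$ but violates the condition at $v$.

Lemma 1 gives a route that avoids $v$. To obtain a given hook, slide the missing side of its square away from the square until it reaches ring 3, and let $e$ be the resulting edge. Apply Lemma 1. Then replace $e$ by the other three sides of the rectangle of width one that extends from $e$ to the far side of the square. The new nodes lie inside ring 3, so the result is a route, and it contains the hook.

Now fix the set of windows that the route enters, and impose the conditions of these windows one at a time. A change in $B_v$ affects neither the other conditions nor which other windows are entered. Let $D$ bound the number of edges in a window. By (2), given the entered windows and the earlier conditions, the next condition holds with probability at most

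$$e^{-\delta}:=\frac{(2\kappa)^D}{1+(2\kappa)^D}.$$

Multiply these bounds, and average over the sets of at least $j$ entered windows. ∎

### Dense Routes Reach Prescribed Places

For a constant $m\ge9$, cut the grid by horizontal and vertical lines into disjoint boxes, called *tiles*, with between $m+4$ and $2m+8$ nodes on each side. A tile is *empty* if the route visits none of its interior nodes. The next proof adapts the argument of (Duminil-Copin, Kozma, and Yadin 2014), who fill a large hole with cycles, to many scattered holes.

**Lemma 3** *With dense weights, $m$ can be chosen so that any $u\ge1$ given tiles are all empty with probability at most $16^{-u}$.*

*Proof.* Let $p(Y)$ be the probability that the set of empty tiles is exactly $Y$, and take $f$ from (1) for $x=x_0$. We claim that if $A\in Y$ shares a side with a tile $A'\notin Y$, then

$$p(Y)\le\theta\,p(Y\setminus\{A\}),\qquad\text{where }\theta=e^{O(m)-fm^2}.\tag{3}$$

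Give the interior of $A$ the coordinates $[0,a]\times[0,b]$, where $a,b>m$. Let $\rho$ be any path from $(0,m)$ to $(m,0)$ in $[0,m]^2$. Close it by straight segments through $(a,0)$, $(a,b)$ and $(0,b)$. The resulting cycle $C_\rho$ meets every row and every column of the interior of $A$.

Let $\gamma$ be a route whose set of empty tiles is $Y$. It is disjoint from $C_\rho$, and it visits an interior node of $A'$. Choose a box $B$ of width 12 that runs the full length of $A\cup A'$ and has this node in its interior. Both $\gamma$ and $C_\rho$ enter $B$, so Lemma 1 turns $F=\gamma\cup C_\rho$ into a route $\gamma'$. Ring 3 of $B$ meets the interiors of both tiles, and no other tile is affected. Hence the set of empty tiles of $\gamma'$ is $Y\setminus\{A\}$.

The sets $\gamma\cup\rho$ and $\gamma'$ differ in $O(m)$ edges, so $w(\gamma)x_0^{|\rho|}\le e^{O(m)}w(\gamma')$. Given $\gamma'$, the position of $B$, and the edges of $F$ in $B$, we can recover $F$, and hence $\gamma$ and $\rho$. Thus each $\gamma'$ arises from $e^{O(m)}$ pairs. Summing over the pairs gives

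$$p(Y)\,Z_m(x_0)\le e^{O(m)}\,p(Y\setminus\{A\}),$$

which proves (3).

Next, let $T\le n^2/m^2$ be the number of tiles. A route that leaves all tiles empty is confined to a fixed set of $O(mT)$ edges, so such routes have total weight $e^{O(mT)}$. All routes together have weight at least $Z_n(x_0)\ge e^{fm^2T}$. After increasing the constant in $\theta$, this event has probability at most $\theta^T$. Fix $m$ so large that $\theta\le2^{-10}$.

Let $U$ be the given set of $u$ tiles, and let $Y\supseteq U$ omit at least one tile. Let $X$ be the union of the connected components of $Y$ that meet $U$. We can remove the tiles of $X$ from $Y$ one at a time, each adjacent to a tile outside the current set. By (3), we have $p(Y)\le\theta^{|X|}p(Y\setminus X)$. The sets $Y$ that yield a given $X$ therefore have total probability at most $\theta^{|X|}$.

There are at most $16^j$ possible sets $X$ of size $j$, since a search from $U$ describes $X$ with four bits per tile. The probability that all tiles of $U$ are empty is thus at most

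$$\theta^T+\sum_{j\ge u}(16\theta)^j\le16^{-u}.\qquad∎$$

### The Parity Bound

Take $m$ from Lemma 3 and let $R=2m+8$, so that the window of a node contains its tile. Greedily choose $M\ge|W|/(4R+1)^2$ nodes of $W$ with disjoint windows. Their tiles are distinct, and the route enters a window whenever the corresponding tile is not empty. By Lemma 3, it enters fewer than $M/2$ of these windows with probability at most $2^M16^{-M/2}=2^{-M}$.

Prescribing the parity of $\gamma\cap E_1$ at a node $v\in W$ is a restrictive condition. Odd parity fails if the route avoids $v$. For even parity, note that some two perpendicular edges at $v$ lie in different parts. Even parity fails if the route contains a hook that includes these two edges.

By Lemma 2, any prescribed parities have probability at most $2^{-M}+e^{-\delta M/2}$. This is at most $2e^{-\alpha|W|}$ for a constant $\alpha>0$. ∎

## B Proof of Theorem 1

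The first lemma uses the cutting of parse trees that is familiar from depth reduction (Valiant et al. 1983; Agrawal and Vinay 2008).

**Lemma 4** *Let a circuit of size at most $S$ compute a function $Q$ of $N$ variables, and let $k\ge2$. Then $Q=Q_1+\dots+Q_K$ with $K\le(S+1)^{2N/k}$, where each $Q_i$ is a product of functions over a partition of the variables into blocks of size at most $k$. If the circuit is monotone, the factors are nonnegative. If it is structured, all $Q_i$ use the same partition.*

*Proof.* Expand $Q$ as a sum over parse trees, which select one input of each sum gate that they reach and both inputs of each product gate. A parse tree has one leaf for each variable.

Going upward in a parse tree, mark a gate when more than $k/2$ leaves lie below it without lying below an already marked gate. Each input contributes at most $k/2$ such leaves. Hence, cutting at the marked gates gives pieces with at most $k$ of the leaves each. At most $2N/k$ gates are marked.

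Group the parse trees by their sets of marked gates, which gives at most $(S+1)^{2N/k}$ groups. Within a group, the scopes of the marked gates are distinct, and any two are nested or disjoint. They therefore determine how the pieces are attached, and which variables each piece contains.

Whether the marking rule produces exactly these gates is a separate condition on each piece. The group is thus a Cartesian product of sets of pieces, and its sum factorizes as claimed. In a structured circuit, all parse trees have the same tree of scopes, so they yield the same blocks. ∎

**Lemma 5** *In the setting of Proposition 1, suppose that each value of $\sigma(\gamma\cap E_1)$ has probability at most $p$. Let $H$ be a nonnegative function on edge sets, with total mass $q$, that is a sum of $K$ products of a complex function of $E_1$ and a complex function of $E_2$. Then*

$$\sum_\gamma\sqrt{P(\gamma)H(\gamma)}\le\sqrt{Kqp}.$$

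*Proof.* Let $A_{ab}$ be the mass under $H$ of the edge sets $X$ with $\sigma(X\cap E_1)=a$ and $\sigma(X\cap E_2)=b$. The matrix $A$ is nonnegative and has rank at most $K$. Every route has $a=b$. Applying Cauchy–Schwarz for each value of $a$, the sum in the lemma is at most $\sqrt p\sum_a\sqrt{A_{aa}}$.

Let $r_a$ and $c_b$ be the row and column sums of $A$. Set $\tilde A_{ab}=A_{ab}/\sqrt{r_ac_b}$, with $0/0=0$. For real vectors $y$ and $z$,

$$|y^{\top}\tilde Az|\le\Big(\sum_{a,b}\frac{A_{ab}\,y_a^2}{r_a}\Big)^{1/2}\Big(\sum_{a,b}\frac{A_{ab}\,z_b^2}{c_b}\Big)^{1/2}\le\|y\|\,\|z\|.$$

Thus $\tilde A$ has at most $K$ nonzero eigenvalues, each of modulus at most 1, and its trace is at most $K$. Finally,

$$\sum_a\sqrt{A_{aa}}=\sum_a\tilde A_{aa}^{1/2}(r_ac_a)^{1/4}\le(\operatorname{tr}\tilde A)^{1/2}\Big(\sum_a\sqrt{r_ac_a}\Big)^{1/2}\le\sqrt{Kq}.\qquad∎$$

We now prove the theorem. Let $2\le\ell\le n/4$ be an integer, and apply Lemma 4 with $k=\ell^2$. Consider any one of the resulting partitions, and call a node *mixed* if it is incident with two different blocks.

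A box of $2\ell\times2\ell$ nodes contains at least $\ell$ mixed nodes. Otherwise, more than $\ell$ of its rows and at least one of its columns would have no mixed node. That column connects those rows, so all of their edges would lie in one block. There are more than $\ell(2\ell-1)\ge k$ such edges, which is a contradiction.

The central nodes contain at least $(n/(8\ell))^2$ disjoint boxes of this size. Hence at least $n^2/(64\ell)$ central nodes are mixed. Assign each block independently and uniformly to $E_1$ or $E_2$. A mixed node is incident with both parts with probability at least ½, so some assignment has $|W|\ge n^2/(128\ell)$. By Proposition 1, Lemma 5 applies to this assignment with

$$p=2\exp\big(-\alpha n^2/(128\ell)\big).$$

If the circuit is structured, one assignment serves all of the $Q_i$. Applying Lemma 5 to $Q$ gives $\sum_\gamma\sqrt{P(\gamma)Q(\gamma)}\le\sqrt{Kp}$.

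If the circuit is monotone, apply Lemma 5 to each $Q_i$ as a single product, using its own assignment. Writing $q_i$ for the mass of $Q_i$, we have $\sum_iq_i=1$, and again

$$\sum_\gamma\sqrt{P(\gamma)Q(\gamma)}\le\sum_{i=1}^K\sqrt{q_ip}\le\sqrt{Kp}.$$

Since $N\le4n^2$, both cases give

$$\mathcal L(Q)\ge\frac{\alpha n^2}{128\,\ell}-\frac{8n^2\ln(S+1)}{\ell^2}-\ln2.$$

Choose $\ell=\lceil2048\ln(S+1)/\alpha\rceil$. For a small enough constant $c$, the range $n\le S\le e^{cn}$ ensures that $2\le\ell\le n/4$. Then $\mathcal L(Q)\ge\alpha n^2/(256\,\ell)-\ln2=\Omega(n^2/\ln S)$. ∎

## C Proof of Theorem 2

We combine a serpentine packing of boxes with a way of joining many strands into one path. Both ideas appear, for unweighted counting, in (Bousquet-Mélou, Guttmann, and Jensen 2005, Section 4), where the second is attributed to Edwards.

Let $h$ be the largest odd integer that is at most $(n+1)/\ell$. Cut the grid into $h\times h$ leaves, each with between $\ell$ and $3\ell$ nodes on a side.

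Define a route, the *spine*, as follows. It runs along the bottom line of the first row of leaves, climbs the border of the grid to the bottom line of the next row, runs back, and so on. Since $h$ is odd, its last climb ends at $t$. The spine visits each leaf in one piece, stays on its ring 0, and contains its bottom side. We obtain the hmap by recursively halving the order in which the spine visits the leaves.

**Size.** The paths in a leaf, with specified or free endpoints, have an ordered decision diagram of size $2^{O(\ell)}$, by the frontier method (Knuth 2011, Section 7.1.4). When the leaf is swept row by row, it suffices to remember which of $O(\ell)$ frontier edges are used, how they are paired, and which of them lead to an endpoint. The pairing is non-crossing, so there are $2^{O(\ell)}$ states. Such a diagram is an SDD for a right-linear vtree. The bound of (Shen et al. 2019) now gives size $n^{O(1)}2^{O(\ell)}$.

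**Loss.** The *core* of a leaf is the box bounded by its ring 3. Given any route $\gamma$, keep its edges in the cores, delete its other edges, and add the spine. In each leaf, the kept edges form paths whose ends lie on ring 3.

Extend each end one step outward, reaching distinct nodes of ring 2. Join these nodes in consecutive pairs along ring 2. We obtain disjoint cycles, each containing an edge of ring 2. Add ring 1, and merge each cycle with it by one flip.

These flips use only flat edges of ring 1, so a non-flat edge on its bottom side remains. This edge is faced by an edge of the spine. Flipping the two merges the cycle into the spine.

The result is a route that visits the leaves in the order of the spine, and is therefore valid. It agrees with $\gamma$ on the edges of all cores. There are $D=O(h^2\ell)=O(n^2/\ell)$ other edges, so (2) gives $1\le(2\kappa)^DP(\text{valid})$. ∎

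## D Proof of Theorem 3

Let $g(u,v)$ be the total weight of the paths from $u$ to $v$. Since weights are at most 1, the paths that start at any one node have total weight at most $\chi$. We first prove a version of the bubble inequality for self-avoiding walks (Madras and Slade 1993):

$$g(s,v)\,g(v,t)\le\chi^2\,g(s,t).\tag{4}$$

Take a path from $s$ to $v$ and a path from $v$ to $t$. Follow the first until it first meets the second, and then follow the second to $t$. This gives a route, together with two leftover paths that each have $v$ as an endpoint. These three paths determine the original pair and have the same product of weights, which proves (4).

Order the nodes with $s$ first, $t$ last, and the others by non-increasing $g(s,\cdot)$. A path from $u$ to $v$ is *backward* if $v$ precedes $u$. If a route traverses a backward path $\rho$, then neither $u$ nor $v$ is $s$ or $t$, and so $g(s,u)\le g(s,v)$. By (4), the probability of traversing $\rho$ is at most

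$$\frac{g(s,u)\,w(\rho)\,g(v,t)}{g(s,t)}\le\chi^2w(\rho).$$

Let $\tau=(\epsilon/(V\chi^3))^{1/\eta}$. Call a route *good* if every backward path that it traverses has weight at least $\tau$. The probability that a route is not good is at most

$$\chi^2\sum_{\rho:\,w(\rho)<\tau}w(\rho)\le\chi^2\tau^\eta\sum_\rho w(\rho)^{1-\eta}\le V\chi^3\tau^\eta=\epsilon.$$

Moreover, at most $V\chi/\tau$ paths have weight at least $\tau$.

Read the edges in the order of their earlier endpoints. Consider the layered decision diagram for the set of all routes, which has one node per residual Boolean function in each layer. We count the nodes that good routes reach.

Let $A$ be a nonempty proper prefix of the node order, and consider the layer at which exactly the edges incident with $A$ have been read. The residual function of a route is determined by the edges that it uses between $A$ and its complement, and by how these edges are connected through $A$ to each other and to $s$.

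If the route uses only one such edge, this edge determines the function. Otherwise, the function is determined by the first such edge, the last one, and the subpath between them. This subpath starts outside $A$ and ends in $A$, so it is backward. Good routes therefore reach at most $V^2(1+V\chi/\tau)$ nodes of this layer.

Before the first such layer, and between two consecutive ones, all edges read are incident with a single node. A route uses at most two of them, which costs a further factor of $V^2$. There are at most $V^2$ layers, so good routes reach $O(V^7\chi/\tau)$ nodes in total.

Keep these nodes, and redirect all other branches to false. The models $\mathcal A$ of the resulting diagram are routes, and they include every good route. As in Section 2, we obtain a PSDD for $P(\cdot\mid\mathcal A)$ of size $(V\chi/\epsilon)^{O(1/\eta)}$. ∎

## E Proof of Theorem 4

We may assume that $\lambda<n$. Call a central node $v$ *split* if it has a neighbor in another leaf. Take a unit square that contains $v$ and this neighbor. The smallest region containing the square is not a leaf, and its two children divide the four nodes of the square.

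Some hook on this square passes between the two children at least twice. Any route that contains this hook is invalid. Thus valid routes satisfy a restrictive condition at every split node.

Take any route, and move each of its nodes to the nearest central node. The resulting set is connected and contains $(6,6)$ and $(n-6,n-6)$, so it has at least $n$ nodes. It meets at least $n/\lambda>1$ leaves, and by connectivity it contains a split node in each of them.

Each such node $v$ is within $\ell_\infty$-distance 6 of the route. With $R=20$, the route visits at least 13 nodes of $B_v$. Only 12 nodes of $B_v$ are corners or adjacent to corners, so the route enters $B_v$.

Divide the split nodes into $41^2$ classes by their coordinates modulo 41. The windows within a class are disjoint, and every route enters at least $n/(41^2\lambda)$ windows of some class. Lemma 2 and a union bound give

$$P(\text{valid})\le41^2\exp\big(-\delta n/(41^2\lambda)\big).\qquad∎$$
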